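# Beyond the Selected Average: Multi-Fidelity Bandits with Fluctuating Proxies

Claude

*Autonomous unpublished manuscript*

## Abstract

Lu, Hong, Wang and Lin (2026) model an improving low-fidelity source by a known bound on its cumulative *absolute* mismatch. Their confidence bounds use only the *signed* average of that mismatch. We ask what the absolute value is worth, and answer the question for Gaussian rewards. For arbitrary bounded proxy trajectories, we define a certification cost through Gaussian mixtures and give an algorithm that attains it. For certificates issued at doubling checkpoints, we prove a lower bound in terms of the same cost. Evaluating this cost reveals a sharp threshold in the improvement rate. If the proxy's fluctuations decay as $n^{-r}$ with $r>1/8$, they add essentially nothing to its local averages. For every $r<1/8$ they can reduce regret polynomially: up to logarithms, an arm with gap $\Delta$ can be eliminated by $\Delta^{-2/(1-6r)}$ proxy queries, where any policy relying on the signed bound needs $\Delta^{-1/r}$. Under residual mismatch, a proxy can even eliminate an arm that it rates, on average, above the optimal value.

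## 1 Introduction

A multi-fidelity bandit lets the learner discard poor arms with cheap, biased feedback before paying for exact feedback (Kandasamy et al., 2016). Lu et al. (2026) allow the cheap source to change with use. If $\nu(\tau)$ is the mean of an arm's $\tau$-th proxy query and $\mu$ is its target value, they assume a known certificate
$$\sum_{\tau\le n}|\nu(\tau)-\mu|\le U(n).$$
Their algorithm, TACC, uses it to place the average of $\nu(1),\dots,\nu(n)$ within $U(n)/n$ of $\mu$.

For a static proxy, passing to the average loses nothing. A changing proxy is different, because errors of opposite sign cancel in the average while both consume the certificate. A candidate target could therefore be refuted because the proxy means are too dispersed around it, even when their average is close to it.

The difficulty is that each proxy mean is observed only once, through noise that may be much larger than the mismatch. Detecting the dispersion is also not enough. Rare large errors can reproduce the variance and the third moment while using almost none of the certificate. The first moment that can refute a target in this way is the fourth. Fluctuations of size $\omega$ therefore become useful only after about $\omega^{-8}$ queries, which is the source of the threshold $r=1/8$.

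**Contributions.**

1. In Section 3, we define the targets compatible with a proxy's history and the resulting cost of certifying an arm as suboptimal.
2. In Section 4, we give an optimistic algorithm that needs no switching threshold and no stability or monotonicity assumption.
3. In Section 5.1, we prove upper and lower regret bounds in terms of the certification cost.
4. In Sections 5.2–5.4, we evaluate this cost. We find the elimination criterion under residual mismatch, establish the threshold $1/8$, and obtain exact exponents for mismatch with finitely many levels.

## 2 Related Work

**Multi-fidelity bandits.** Kandasamy et al. (2016) introduced cost-weighted regret with fixed bias bounds. Wang et al. (2023) study another regret criterion, and Poiani et al. (2024) give asymptotically optimal best-arm identification. Each fidelity has a fixed mean in these models, so absolute and signed certificates coincide. Lu et al. (2026) introduce the model used here and prove upper bounds. Proposition 5.8 separates our algorithm from every uniformly good policy that, like TACC, needs only the signed certificate. Our lower bounds use change of measure in the manner of Lai and Robbins (1985).

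**Tolerant testing and Gaussian mixtures.** Refuting one candidate target is a tolerant test of an $\ell_1$ norm in Gaussian noise. Polynomial approximation and moment matching were developed for this norm by Lepski et al. (1999) and Cai and Low (2011). Kania et al. (2025) determine minimax testing rates up to logarithms. Those rates concern the least favorable signal, whereas we need the rate for a given proxy, with an unknown center and a constraint at every checkpoint. Wang, Chai and Gao (2026) study confidence intervals when a fraction of the Gaussian means is shifted.

Several of our tools come from mixture estimation. The likelihood argument follows Ghosal and van der Vaart (2001) and Zhang (2009). The moment comparisons, and the scale $n^{-1/(4q)}$ associated with $2q$ moments, are familiar from Wu and Yang (2020). One-sided Hermite interpolation is classical (Karlin and Studden, 1966). We also use theorems of Jia, Polyanskiy and Wu (2023) and Han and Niles-Weed (2024), stated in Appendix B.

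## 3 Problem Setup

Arm $k\in[K]$ has a target $\mu_k\in[0,1]$ and a deterministic proxy trajectory $\nu_k(1),\nu_k(2),\ldots\in[0,1]$. A high-fidelity query costs $\lambda_H$ and has mean $\mu_k$. The arm's $\tau$-th low-fidelity query costs $\lambda_L\le\lambda_H$ and has mean $\nu_k(\tau)$. All noise variables are independent $N(0,1)$.

Write $\mu^\star=\max_k\mu_k$, $\Delta_k=\mu^\star-\mu_k$ and $\kappa=\lambda_H/\lambda_L$. The budget is $\Lambda$, and $T=\lceil\Lambda/\lambda_L\rceil$. A run ends when the chosen query is unaffordable. If $X_k$ is the total cost spent on arm $k$, the regret is $R=\sum_k\Delta_kX_k$.

**Assumption 3.1 (Absolute mismatch certificate; Lu et al., 2026).** There are known nondecreasing functions $U_k$ with $\sum_{\tau\le n}|\nu_k(\tau)-\mu_k|\le U_k(n)$ for all $k$ and $n$.

We call such instances *admissible*. A policy is *uniformly good* if $\mathbb E R\le\Lambda T^{-1/4}$ on every admissible instance. We drop the index $k$ when discussing one arm.

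Fix an integer $n_1\ge1$. Divide the arm's proxy queries into epochs of lengths $n_j=2^{j-1}n_1$, and put $N_J=\sum_{j\le J}n_j$. Let $G_j$ be the empirical distribution of the proxy means in epoch $j$, and let $m_j$ be its mean. A certificate is *checkpointed* if it is constant on each epoch. Only our lower bounds require this property.

The selected average and the effective gap after epoch $J$ are
$$\bar\nu_J=\frac1{N_J}\sum_{j\le J}n_jm_j,\qquad \Gamma_J=\mu^\star-\bar\nu_J-\frac{U(N_J)}{N_J}.$$
This is the effective gap of Lu et al., with $U(n)/n$ in place of their larger envelope $\sup_{s\ge n}U(s)/s$.

For a distribution $G$ on $[0,1]$, let $f_G$ be the density of $G*N(0,1)$. Define
$$a(G,x)=\int|\theta-x|\,dG(\theta),\qquad h^2(G,G')=1-\int\sqrt{f_Gf_{G'}},\qquad D_J^2(\mathbf G,\mathbf G')=\sum_{j\le J}n_jh^2(G_j,G_j').$$
Both $h$ and $D_J$ are metrics. The *compatible set* $\mathcal S_J(\mathbf G,\ell)$ consists of all $x\in[0,1]$ for which some distributions $G'_1,\dots,G'_J$ on $[0,1]$ satisfy
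$$D_J^2(\mathbf G,\mathbf G')\le\ell,\qquad \sum_{j\le i}n_j\,a(G'_j,x)\le U(N_i)\quad\text{for all } i\le J. \tag{1}$$
We call $\mathbf G'$ a *witness* for $x$. The compatible set is compact, since $h$ and $a$ are continuous in the weak topology. Also $\mathcal S_0=[0,1]$.

For a suboptimal arm and $\ell\ge1$, define
$$d_J(\ell)=\min\{x-\mu:\ x\in\mathcal S_J(\mathbf G,\ell),\ x\ge\mu^\star\},\qquad 
\mathsf c(\ell)=\min_{J\ge0}\Big\{\lambda_LN_J+\frac{\lambda_H\ell}{d_J(\ell)^2}\Big\}, \tag{2}$$
where $\min\emptyset=\infty$.

**Remark 3.2 (Meaning of the certification cost).** The cost $\mathsf c(\ell)$ pays for $J$ proxy epochs and for high-fidelity rejection of the remaining targets at or above $\mu^\star$. If $d_J=\infty$, the proxy alone eliminates the arm. If $d_J=\Delta$, the proxy has saved no high-fidelity queries. Taking $J=0$ gives $\mathsf c(\ell)\le\lambda_H\ell/\Delta^2$.

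## 4 Algorithm

### 4.1 Confidence bounds

We estimate the whole distribution $G_j$ in each epoch. Lemma B.2 constructs finite sets $\mathcal M_n$ of distributions with $\log|\mathcal M_n|\le C\log^2(en)$. Let $\widehat G_j$ maximize $\prod_\tau f_G(Y_\tau)$ over $G\in\mathcal M_{n_j}$, where the product runs over the rewards of epoch $j$. Set
$$L_\delta=\log\frac{4KT}{\delta},\qquad \beta_J=2L_\delta+\sum_{j\le J}\Big(\tfrac12+\log|\mathcal M_{n_j}|\Big).$$
The low-fidelity confidence set after $J$ epochs is $\mathcal S_J(\widehat{\mathbf G},\beta_J)$. After $u$ high-fidelity queries, the high-fidelity interval is the empirical mean plus or minus $\sqrt{2L_\delta/u}$.

### 4.2 Arm and fidelity selection

The arm is chosen optimistically. The fidelity is chosen to balance the two expenditures on that arm.

> **Algorithm 1: Mixture-Compatible UCB (MC-UCB)**
>
> Initialize $\mathcal C_k=[0,1]$ and query counts $N_k^L=N_k^H=0$. Repeat:
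>
> 1. Choose an arm $k$ maximizing $\sup\mathcal C_k$, with $\sup\emptyset=0$.
> 2. Choose high fidelity if $\lambda_H(N_k^H+1)\le\lambda_LN_k^L$, and low fidelity otherwise.
> 3. Stop if this query is unaffordable. Otherwise make it and update the count.
> 4. After a high-fidelity query, intersect $\mathcal C_k$ with the new high-fidelity interval.
> 5. After a low-fidelity query that completes epoch $J$, intersect $\mathcal C_k$ with $\mathcal S_J(\widehat{\mathbf G}_k,\beta_J)$.

## 5 Theoretical Result

### 5.1 Main result

**Theorem 5.1 (Regret bound for MC-UCB).** There is a universal constant $C_0$ with the following property. Put $\ell_k=C_0\big(L_\delta+\log^3(e\kappa/\Delta_k)\big)$. On every admissible instance, with probability at least $1-\delta$,
$$R\le20\sum_{k:\Delta_k>0}\Delta_k\,\mathsf c_k(\ell_k).$$
For $\delta=1/T$, this bound holds in expectation with $21$ in place of $20$. With that choice, MC-UCB is uniformly good when $K\kappa\le T^{1/3}$ and $T$ is large.

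**Theorem 5.2 (Lower bound).** There is a universal $c_0\in(0,1/64]$ such that the following holds for $T\ge T_0(n_1)$. Take checkpointed certificates and any admissible instance with $\mu^\star\le3/4$. Permute the proxy means within each epoch, independently and uniformly at random. Then every uniformly good policy satisfies
$$\mathbb E X_k\ge\tfrac1{12}\,\mathsf c_k(c_0\log T)$$
for every suboptimal arm with $\kappa/\Delta_k^2\le T^{c_0}$.

If all suboptimal arms meet this gap condition, some ordering therefore forces expected regret at least $\frac1{12}\sum_k\Delta_k\mathsf c_k(c_0\log T)$. The upper bound holds for every ordering. The two bounds evaluate the same function at two levels. For $\delta=1/T$ and $K\le T$, these levels are within a constant factor when $\log^3(e\kappa/\Delta_k)\le\log T$. They are within a factor $O(\log^2T)$ throughout the range of Theorem 5.2.

**Proof sketch.** The estimated distributions are close to the true ones in $D_J$, and balanced spending reaches the best allocation in (2) at a constant-factor cost. For the lower bound, we draw an alternative trajectory from a witness. It satisfies the certificate only in expectation, so we contract each epoch toward the alternative target until the certificate holds surely. This repair costs only a constant per epoch in Rényi divergence.

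### 5.2 Residual mismatch

**Corollary 5.3 (Which arms a proxy can eliminate).** Fix an admissible suboptimal arm with $G_j\to G$ weakly and $U(N_j)/N_j\to\zeta$.

1. If $a(G,\mu^\star)>\zeta$, then $\mathsf c(\ell)\le C\lambda_L\ell$, where $C$ depends on the instance but not on $\ell$ or the costs.
2. If $a(G,\mu^\star)<\zeta$, then $\mathsf c(\ell)=\lambda_H\ell/\Delta^2$ for all large $\ell$.

The criterion is thus $\int|\mu^\star-\theta|\,dG>\zeta$, whereas the selected average requires $\int(\mu^\star-\theta)\,dG>\zeta$. For example, take
$$G=\tfrac34\delta_\mu+\tfrac14\delta_{\mu+8\Delta},\qquad 2\Delta<\zeta<\tfrac52\Delta .$$
The proxy's average tends to $\mu^\star+\Delta$. Yet $a(G,\mu^\star)=\frac52\Delta$, so the proxy alone eliminates the arm.

### 5.3 Fast improvement

Let $\omega_j$ be the diameter of the support of $G_j$.

**Theorem 5.4 (Small fluctuations cannot refute a target).** There is a universal $c>0$ with the following property. Take an admissible arm, $x\in[1/4,3/4]$ and $\eta\in(0,1/2]$. Suppose that $\sum_{j\le J}n_j\omega_j^8\le c\eta^4\ell$ and
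$$\sum_{j\le i}n_j|m_j-x|+2\eta N_i|x-\mu|\le U(N_i)\quad\text{for all } i\le J.$$
Then $x\in\mathcal S_J(\mathbf G,\ell)$.

**Corollary 5.5 (The effective gap is the right criterion for $r>1/8$).** Suppose $\omega_j\le An_j^{-r}$ with $r>1/8$. Suppose also that $\mu^\star\in[1/4,3/4]$ and $m_j\le\mu^\star$ for all $j$. There is $C=C(A,r)$ such that, for $\ell\ge C$,
$$\max_{i\le J}\Gamma_i\le-C\Delta\,\ell^{-1/4}\ \Longrightarrow\ d_J(\ell)=\Delta,
\qquad
\Gamma_J>C\sqrt{\ell/N_J}\ \Longrightarrow\ d_J(\ell)=\infty .$$

### 5.4 Slow improvement

We next show that the exponent $1/8$ cannot be lowered. Let $\xi$ be a random variable taking $q\ge2$ nonzero values, of both signs, with $\mathbb P(\xi<0)>1/2$. Its probabilities are multiples of $1/n_1$. Fix $r\in[0,1/2]$, $\mu\in[1/4,3/4]$ and $0<\sigma\le\sigma_0(\xi)$, where $\sigma_0(\xi)\le 1$ is sufficiently small. Consider an arm with
$$\sigma_j=\sigma2^{-r(j-1)},\qquad G_j=\operatorname{Law}(\mu+\sigma_j\xi),\qquad U(N_i)=\sum_{j\le i}n_j\sigma_j\,\mathbb E|\xi|+N_is_i. \tag{3}$$
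Its mismatch decays as $n^{-r}$. The nonincreasing sequence $s_i\ge0$ is the slack in its certificate. MC-UCB is given only $U$.

**Theorem 5.6 (Accuracy of a $q$-level proxy).** Under (3), for $J\ge1$ and $\ell\ge1$, put
$$\rho_J=\sqrt{\ell/N_J},\qquad w_J=s_J+\rho_J+\min\{\sigma_J,\ \rho_J\sigma_J^{1-2q}\}.$$
There are $c,C>0$, depending only on $(\xi,r,n_1)$, such that for every $x\in[\mu,1]$,
$$x-\mu\le cw_J\ \Longrightarrow\ x\in\mathcal S_J(\mathbf G,\ell)\ \Longrightarrow\ x-\mu\le Cw_J .$$

By comparison, the selected-average upper bound exceeds $\mu$ by order $s_J+\rho_J+\sigma_J$.

**Corollary 5.7 (Order-wise certification cost).** Under (3) with $s_i\equiv0$,
$$\mathsf c(\ell)\asymp\min\Big\{\frac{\lambda_H\ell}{\Delta^2},\ \lambda_LN^\star\Big\},\qquad 
N^\star=\min\Big\{\Delta^{-1/r}+\frac{\ell}{\Delta^2},\ \Big(\frac{\ell}{\Delta^2}\Big)^{\frac1{1-(4q-2)r}}\Big\}.$$
The first entry of $N^\star$ is omitted when $r=0$, and the second when $(4q-2)r\ge1$. The constants depend on $(\xi,\sigma,r,n_1)$.

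Up to powers of $\ell$, this gives $N^\star=\Delta^{-\psi(r)}$, where
$$\psi(r)=\begin{cases}\dfrac{2}{1-(4q-2)r},&0\le r\le\dfrac1{4q},\\[8pt] \dfrac1r,&\dfrac1{4q}\le r\le\dfrac12.\end{cases}$$
The exponent rises from $2$ to $4q$ and then falls back to $2$. With a tight certificate, a slowly improving proxy is therefore *more* expensive than one that never improves. Its errors become harder to measure before they become small enough to ignore.

**Proposition 5.8 (Separation from signed certificates).** Suppose a policy is uniformly good on the larger class of instances defined by
$$\Big|\sum_{\tau\le n}(\nu_k(\tau)-\mu_k)\Big|\le U_k(n).$$
Under the hypotheses of Theorem 5.2, take an arm as in Corollary 5.7 with $\Delta$ sufficiently small. For every ordering within epochs,
$$\mathbb EX_k\gtrsim\min\Big\{\frac{\lambda_H\log T}{\Delta^2},\ \lambda_L\Delta^{-1/r}\Big\},$$
where the second entry is infinite for $r=0$.

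**Remark 5.9 (Comparison with existing multi-fidelity rules).** The query bounds for TACC use only the signed inequality. Proposition 5.8 therefore applies to it for large $T$, for example with $\delta=1/T$ and a threshold $\gamma$ satisfying $K(\kappa+\gamma^{-2})\le T^{1/3}$.

Take $q=2$, $0<r<1/8$ and $\kappa\ge\Delta^{2-1/r}$. Up to logarithms, MC-UCB spends $\lambda_L\Delta^{-2/(1-6r)}$ on the arm, while every policy covered by the proposition spends at least $\lambda_L\Delta^{-1/r}$. At $r=1/12$ the exponents are $4$ and $12$. At $r=0$ the ratio of the two costs is of order $\kappa$, up to logarithms. Choosing $\mathbb E\xi\le0$ also shows that the first implication of Corollary 5.5 fails for every $r<1/8$.

## 6 Conclusion

An absolute mismatch certificate contains information that the selected average discards. Extracting it from small fluctuations requires moments of order at least four. It is negligible when the fluctuations decay faster than $n^{-1/8}$, and it can change the regret exponent at every slower rate. MC-UCB uses it without knowing the form of the fluctuations.

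**Limitations.** The results assume Gaussian noise of known variance, which is narrower than the sub-Gaussian model of Lu et al. The gains depend on the noise model: a mixture of Bernoulli laws, for example, is determined by its mean. The general lower bound concerns checkpointed certificates and the worst ordering within epochs. The polynomial gains in Section 5.4 require slack below the order of the gap, although Corollary 5.3 allows a fixed slack. We do not address computational efficiency and report no experiments.

## Appendix A. Notations

| Symbol | Meaning |
|---|---|
| $n_j,\ N_J$ | Epoch length; total length of the first $J$ epochs |
| $G_j,\ m_j,\ \omega_j$ | Distribution, mean and range of the proxy means in epoch $j$ |
| $a(G,x)$ | Mean absolute deviation of $G$ from $x$ |
| $h,\ D_J$ | Hellinger distance after Gaussian smoothing; its aggregate over epochs |
| $\mathcal S_J,\ d_J,\ \mathsf c$ | Compatible set, remaining separation and certification cost |
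| $\Gamma_J$ | Effective gap of the selected average |
| $c,\ C$ | Positive constants that may change between lines |

## Appendix B. Additional Proof Details

We use three published results. All mixing distributions are supported on $[0,1]$.

- **(F1)** (Jia, Polyanskiy and Wu, 2023, Theorem 1.) For a universal $C$, $\mathrm{KL}(f_G\|f_{G'})\le Ch^2(G,G')$.
- **(F2)** (Han and Niles-Weed, 2024, Theorem 1.2 and Corollary 1.3.) Let $P$ be the law of a uniformly permuted vector in $[0,1]^n$ plus standard Gaussian noise. Let $G$ be the empirical distribution of that vector. Then $\chi^2(P\|f_G^{\otimes n})$, and hence $\mathrm{KL}(P\|f_G^{\otimes n})$, is at most a universal constant.
- **(F3)** (Gaussian hypercontractivity; Nelson, 1973.) If $g=\sum_pb_p\mathrm{He}_p/p!$ is a Hermite expansion, then $\|g\|_4^2\le\sum_p3^pb_p^2/p!$ under $N(0,1)$.

### B.1 Mixture comparisons and confidence sets

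**Lemma B.1 (Moments and Hellinger distance).** Fix $z\in[0,1]$ and put $M_p=\int(\theta-z)^p\,d(G-G')$. Then
$$|M_p|\le C_p\,h(G,G'),\qquad h^2(G,G')\le\chi^2(f_G\|f_{G'})\le e^{3/2}\sum_{p\ge1}\frac{3^pM_p^2}{p!}.$$

*Proof.* We have $M_p=\int\mathrm{He}_p(y-z)(f_G-f_{G'})(y)\,dy$. Factor $f_G-f_{G'}$ as a difference of squares and apply Cauchy–Schwarz to get the first bound.

Let $\varphi$ be the standard normal density. The Hermite generating function gives $(f_G-f_{G'})(z+v)=\varphi(v)g(v)$, where $g=\sum_pM_p\mathrm{He}_p/p!$. By Jensen's inequality, $f_{G'}(z+v)\ge\varphi(v)e^{bv-1/2}$, where $b=\int(\theta-z)\,dG'\in[-1,1]$. For $Z\sim N(0,1)$, it follows that
$$\chi^2(f_G\|f_{G'})\le e^{1/2}\,\mathbb E[g(Z)^2e^{-bZ}]\le e^{3/2}\|g\|_4^2 .$$
Now apply (F3). ∎

Suppose $x$ has witness $\mathbf G'$. The case $p=1$ gives $a(G_j',x)\ge x-m_j-Ch(G_j,G_j')$. Cauchy–Schwarz gives $\sum_{j\le J}n_jh(G_j,G_j')\le\sqrt{\ell N_J}$. Substituting into (1), we obtain
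$$\max\mathcal S_J(\mathbf G,\ell)\le\bar\nu_J+\frac{U(N_J)}{N_J}+C\sqrt{\ell/N_J}. \tag{4}$$

**Lemma B.2 (Valid confidence sets).** The sets $\mathcal M_n$ can be chosen with $\log|\mathcal M_n|\le C\log^2(en)$ so that, for every trajectory and every $J$,
$$\mathbb P\big(D_J^2(\widehat{\mathbf G},\mathbf G)>\beta_J\big)\le e^{-L_\delta}.$$

*Proof.* Partition the possible vectors of the first $\lceil C\log(en)\rceil$ moments into cubes of side $c/\sqrt n$. Let $\mathcal M_n$ contain one distribution from each nonempty cube. This gives the size bound. By Lemma B.1 with $z=0$, every $G$ has some $G^\circ\in\mathcal M_n$ with $\chi^2(f_G\|f_{G^\circ})\le1/n$.

Consider an epoch of length $n$ with distribution $G$. For $F\ge0$, independence and the AM–GM inequality give
$$\mathbb E\prod_\tau F(Y_\tau)\le\Big(\int Ff_G\Big)^n.$$
Write $\mathcal L(G')=\prod_\tau(f_{G'}/f_G)(Y_\tau)$. Then $\mathbb E\mathcal L(G')^{1/2}\le e^{-nh^2(G,G')}$ and $\mathbb E\mathcal L(G^\circ)^{-1}\le e$. Since $\mathcal L(\widehat G)\ge\mathcal L(G^\circ)$, Cauchy–Schwarz yields
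$$\Big(\mathbb Ee^{nh^2(\widehat G,G)/2}\Big)^2\le\Big(\sum_{G'\in\mathcal M_n}e^{nh^2(G',G)}\,\mathbb E\mathcal L(G')^{1/2}\Big)\,\mathbb E\mathcal L(G^\circ)^{-1/2}\le e^{1/2}|\mathcal M_n|.$$
Multiply over the independent epochs and apply Markov's inequality. ∎

### B.2 Proof of Theorem 5.1

Draw each arm's two reward sequences in advance. By Lemma B.2 and a union bound, the following event has probability at least $1-\delta$: every high-fidelity interval covers its target, and $D_J^2(\widehat{\mathbf G}_k,\mathbf G_k)\le\beta_J$ for all $k$ and all $J\le T$. On this event, admissibility and the triangle inequality give
$$\mu_k\in\mathcal S_J(\widehat{\mathbf G}_k,\beta_J)\subseteq\mathcal S_J(\mathbf G_k,4\beta_J).$$
An arm is therefore selected only while $\mathcal C_k$ meets $[\mu^\star,1]$.

Fix a suboptimal arm, an index $J\ge0$ and a level $\ell\ge4\beta_J$. Put $d=d_J(\ell)$. Let $u^\star=\lfloor8L_\delta/d^2\rfloor+1$ if $d<\infty$, and $u^\star=0$ otherwise. Once $N^L\ge N_J$ and $N^H\ge u^\star$, the set $\mathcal C_k$ misses $[\mu^\star,1]$. So at the end of the run, either $N^L\le N_J$, or $d<\infty$ and $N^H\le u^\star$.

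The fidelity rule maintains $\lambda_HN^H\le\lambda_LN^L\le\lambda_H(N^H+2)$. A finite $d$ is at most $1$, so
$$X_k\le2\lambda_LN_J+20\lambda_HL_\delta/d^2. \tag{5}$$

Let $J$ attain $\mathsf c_k(\ell_k)$. Then $N_J\le\kappa\ell_k/\Delta_k^2$. For large enough $C_0$,
$$4\beta_J\le8L_\delta+C\log^3(e\kappa/\Delta_k)+C\log^3\ell_k\le\ell_k .$$
Thus (5) gives $X_k\le20\,\mathsf c_k(\ell_k)$. When $\delta=1/T$, the failure event adds at most $\Lambda/T\le\lambda_L\le\mathsf c_k(\ell_k)$ to $\mathbb EX_k$.

Finally, (5) with $J=0$ gives $\Delta_kX_k\le\sqrt{20\lambda_HL_\delta X_k}$. Hence $\mathbb ER\le\sqrt{20K\lambda_HL_\delta\Lambda}+\Lambda/T$, which proves uniform goodness. ∎

### B.3 Proof of Theorem 5.2

Put $\ell=c_0\log T$, $\mathsf c=\mathsf c_k(\ell)$ and $\epsilon=T^{-1/8}$. Take $T$ large enough that $\ell\ge2n_1$ and $\epsilon\le1/4$. The constants $C$ below do not depend on $c_0$.

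If $N_J\le\ell$, then $G'_j=\delta_x$ is a witness for any $x$, so $d_J=\Delta_k$. It follows that $\mathsf c\ge\lambda_L\ell$.

Let $J$ be the largest index with $\lambda_LN_J\le\mathsf c/2$. Then $J\ge1$ and $N_{J+1}\le3N_J$. Together with (2), this gives
$$\lambda_LN_J>\mathsf c/6,\qquad d_J^2\le2\lambda_H\ell/\mathsf c,\qquad N_J\le\mathsf c/\lambda_L\le T^{2c_0},\qquad J\le4\ell .$$

Let $E=\{X_k\le\mathsf c/6\}$ and $u=\lfloor\mathsf c/(6\lambda_H)\rfloor\le N_J$. The event $E$ is determined by the first $N_J$ proxy rewards and first $u$ high-fidelity rewards of arm $k$, the rewards of the other arms, and the policy's random seed. All divergences below refer to these data. Let $P$ be their law under the randomly permuted instance. It suffices to show $P(E)<1/2$, so suppose the contrary.

**Step 1: an alternative target.** Let $x_0=\mu_k+d_J$ and $x=\max\{x_0,\mu^\star+\epsilon\}$. Take a witness for $x_0$, and let $\mathbf G'$ be its image under $\theta\mapsto\min\{1,\theta+x-x_0\}$.

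The image of $\theta$ is within $|\theta-x_0|$ of $x$, so $(\mathbf G',x)$ satisfies the certificate constraints in (1). Each point moves by at most $\epsilon$. By joint convexity of $h^2$, each distribution moves by at most $\epsilon^2/8$ in $h^2$. Since $\epsilon^2N_J\le1$,
$$D_J^2(\mathbf G,\mathbf G')\le3\ell,\qquad u(x-\mu_k)^2\le3\ell .$$

**Step 2: an independent alternative.** Under $P'$, arm $k$ has target $x$. Its proxy means in each epoch $j\le J$ are drawn independently from $G'_j$, and its later proxy means equal $x$. The other arms are as under $P$.

Let $P_j$ be the law of the rewards of epoch $j$ under $P$. Each of its coordinates has density $f_{G_j}$, so
$$\mathrm{KL}(P_j\|f_{G'_j}^{\otimes n_j})=\mathrm{KL}(P_j\|f_{G_j}^{\otimes n_j})+n_j\mathrm{KL}(f_{G_j}\|f_{G'_j}).$$
By (F1), (F2) and Step 1, $\mathrm{KL}(P\|P')\le C(J+\ell)\le C\ell$. Data processing gives $\mathrm{KL}(P\|P')\ge\frac12\log(1/P'(E))-\log2$. Therefore
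$$P'(E)\ge e^{-C\ell}. \tag{6}$$

**Step 3: enforcing the certificate.** Let $\theta_1,\dots,\theta_{n_j}$ be the draws in epoch $j$. Put $Z_j=\sum_i|\theta_i-x|$ and $A_j=\mathbb EZ_j=n_ja(G'_j,x)$. If $Z_j>A_j$, replace each $\theta_i$ by
$$x+\frac{A_j}{Z_j}(\theta_i-x).$$
Call the resulting law $P''$. Epoch $j$ now has total mismatch at most $A_j$. Because the certificates are checkpointed, $P''$ is a mixture of admissible instances.

Let $V_j$ be the squared Euclidean displacement of the means in epoch $j$. Since $|\theta_i-x|\le1$, we have $V_j\le(Z_j-A_j)^2/Z_j$ when $Z_j>A_j$, and $V_j=0$ otherwise. The Chernoff bound for independent variables in $[0,1]$ states that
$$\mathbb P(Z_j\ge A_j+s)\le\exp\Big(-\frac{s^2}{2(A_j+s)}\Big).$$
As $s^2/(A_j+s)$ increases in $s$, this gives $\mathbb P(V_j\ge t)\le e^{-t/2}$. Hence $\mathbb Ee^{V_j/4}\le2$.

Given the draws, the arm's proxy rewards are Gaussian under both $P'$ and $P''$, with means at squared distance $\sum_jV_j$. On the space that also records the draws,
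$$\mathbb E''\big[(dP'/dP'')^{4/3}\big]=\mathbb E\exp\Big(\tfrac29\sum_jV_j\Big)\le2^J .$$
Hölder's inequality gives
$$P'(E)\le2^{3J/4}P''(E)^{1/4}. \tag{7}$$

**Step 4: contradiction.** Under $P''$, every other arm has gap at least $\epsilon$. On $E$, those arms receive at least $\Lambda-\lambda_H-\mathsf c/6\ge\Lambda/2$ of the budget. Uniform goodness therefore gives $P''(E)\le2T^{-1/8}$. Combining this with (6), (7) and $J\le4\ell$ yields $T^{1/32}\le e^{C\ell}=T^{Cc_0}$. This is false for a small enough universal $c_0$. ∎

### B.4 Proof of Corollary 5.3

Let $\bar G_J=\sum_{j\le J}n_jG_j/N_J$. Then $\bar G_J\to G$, and admissibility gives $a(G,\mu)\le\zeta$.

For part 1, write $a(G,\mu^\star)=\zeta+2g$ with $g>0$. By convexity, $a(G,x)\ge\zeta+2g$ for all $x\ge\mu^\star$. The weakly compact set
$$\mathcal K=\Big\{G':\min_{x\in[\mu^\star,1]}a(G',x)\le\zeta+g\Big\}$$
does not contain $G$. So $h(G,\mathcal K)=2\varepsilon$ for some $\varepsilon>0$.

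For all large $J$, we have $h(\bar G_J,G)<\varepsilon$ and $U(N_J)/N_J\le\zeta+g$. If some $x\ge\mu^\star$ has a witness, the corresponding average $\bar G'_J$ lies in $\mathcal K$. Joint convexity then gives $\varepsilon^2<h^2(\bar G_J,\bar G'_J)\le\ell/N_J$. Thus $d_J=\infty$ once $N_J\ge C\ell$.

For part 2, there is $J_0$ such that $\sum_{j\le i}n_ja(G_j,\mu^\star)\le U(N_i)$ for all $i>J_0$. Take $G'_j=\delta_{\mu^\star}$ for $j\le J_0$ and $G'_j=G_j$ afterwards. If $\ell\ge N_{J_0}$, this is a witness for $\mu^\star$ at every $J$. Hence $d_J=\Delta$ for all $J$. ∎

### B.5 Proofs of Theorem 5.4 and Corollary 5.5

**Lemma B.3 (Hiding three moments).** Let $G$ have mean $m$ and support diameter $\omega$. For $x\in[1/4,3/4]$ and $\eta\in(0,1/2]$, there is a distribution $G'$ on $[0,1]$ with
$$a(G',x)\le(1-\eta)|m-x|+\eta\,a(G,x),\qquad h^2(G,G')\le C\omega^8/\eta^4 .$$

*Proof.* If $G$ is supported on one side of $x$, take $G'=G$. If $\omega>\eta/4$, take $G'=\delta_m$. Lemma B.1 with $z=m$ then gives $h^2\le C\omega^4\le256C\omega^8/\eta^4$.

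In the remaining case, the support lies within $\omega\le\eta/4$ of $x$. By symmetry, assume $m\le x$. Choose $t\in[0,1]$ so that the measure
$$G^{(1)}=G|_{(x,1]}+t\,G|_{[0,x]}$$
satisfies $\int(\theta-x)\,dG^{(1)}=0$. Then $G^{(0)}=G-G^{(1)}$ is supported on $[0,x]$, and $\int|\theta-x|\,dG^{(0)}=x-m$.

Let $W$ equal $\pm1/\eta$ with probabilities $\eta^2(1\pm\eta)/2$, and equal $0$ otherwise. Then
$$\mathbb EW^2=\mathbb EW^3=1,\qquad \mathbb E|W|^p=\eta^{2-p}\quad(p\ge1).$$
Form $G'$ by keeping $G^{(0)}$ and replacing $G^{(1)}$ with its image under $\theta\mapsto x+W(\theta-x)$, where $W$ is independent of $\theta$. The support stays in $[0,1]$. Since $\mathbb E|W|=\eta$, the first claim holds with equality.

The first moment about $x$ is unchanged because $G^{(1)}$ is centered there. The second and third are unchanged by the choice of $W$. For $p\ge4$, we have $|M_p|\le2\eta^2(\omega/\eta)^p$. Lemma B.1 gives the second claim. ∎

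**Proof of Theorem 5.4.** Apply Lemma B.3 in each epoch. The first hypothesis gives $D_J^2(\mathbf G,\mathbf G')\le\ell$. Put $y=|x-\mu|$. Admissibility gives $\sum_{j\le i}n_ja(G_j,x)\le U(N_i)+N_iy$. Therefore
$$\sum_{j\le i}n_ja(G'_j,x)\le(1-\eta)\big(U(N_i)-2\eta N_iy\big)+\eta\big(U(N_i)+N_iy\big)\le U(N_i).$$
So $\mathbf G'$ is a witness for $x$. ∎

**Proof of Corollary 5.5.** The sum $\sum_jn_j\omega_j^8\le A^8\sum_jn_j^{1-8r}$ is bounded. Apply Theorem 5.4 with $x=\mu^\star$ and $\eta=C\ell^{-1/4}$. Since $m_j\le\mu^\star$, its second hypothesis reads $\Gamma_i\le-2\eta\Delta$. This proves the first implication. The second follows from (4). ∎

### B.6 Proofs for Section 5.4

In this subsection, constants may depend on the parameters named in the statements.

**Lemma B.4 (Exactly $2q$ moments are needed).**

1. For every $t\in\mathbb R$, there is a polynomial $P_t$ of degree at most $2q$ with $P_t(z)\le|z-t|$ on $\mathbb R$ and equality on the support of $\xi$. Its nonconstant coefficients are bounded uniformly in $t$.
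2. There is a finitely supported $\xi^\circ$ with the same first $2q-1$ moments as $\xi$ and $\mathbb E|\xi^\circ|<\mathbb E|\xi|$.

*Proof.* Let $z_1<\dots<z_q$ be the values of $\xi$.

*Part 1.* If $t\notin(z_1,z_q)$, take $P_t(z)=\pm(z-t)$. Otherwise, let $Q_t$ be the polynomial of degree at most $2q-1$ that matches the value and a subgradient of $|z-t|$ at each $z_i$. Its coefficients are bounded uniformly in $t$.

Put $\Pi(z)=\prod_i(z-z_i)^2$. If $z_i$ is the node nearest to $z$, every other node is at distance at least $c(1+|z|)$ from $z$. Convexity of $|z-t|$ and Taylor's theorem give
$$Q_t(z)-|z-t|\le C(z-z_i)^2(1+|z|)^{2q-3}\le C'\,\Pi(z).$$
Take $P_t=Q_t-C'\Pi$.

*Part 2.* Write $Q=Q_0$. We first show that $Q(z_*)>|z_*|$ for some $z_*$. Suppose not. Then $Q''(z_i)\le0$ at every node, since the nodes are nonzero.

On each interval $[z_i,z_{i+1}]$, the integral of $Q''$ is $Q'(z_{i+1})-Q'(z_i)\ge0$. Also $Q''\not\equiv0$, because $Q'$ takes both values $\pm1$. So $Q''$ has a positive interior maximum in each of these $q-1$ intervals, and a local minimum strictly between consecutive maxima.

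Thus $Q'''$ has $2q-3$ distinct zeros, while its degree is at most $2q-4$. This forces $Q''$ to be constant. That is impossible, since $Q''$ is positive somewhere and nonpositive at the nodes.

Now consider the map from the $q$ weights and $q$ nodes to the moments of orders $0,\dots,2q-1$. Its Jacobian is a confluent Vandermonde matrix with nonzero column scalings, so it is invertible. We can therefore put a small mass $\varepsilon$ at $z_*$ and adjust the weights and nodes by $O(\varepsilon)$ so that all these moments are preserved. Call the result $\xi^\circ$.

We have $\mathbb EQ(\xi^\circ)=\mathbb EQ(\xi)=\mathbb E|\xi|$. The function $|z|-Q(z)$ and its derivative vanish at every node. For small $\varepsilon$, it follows that
$$\mathbb E|\xi^\circ|-\mathbb E|\xi|=\varepsilon\big(|z_*|-Q(z_*)\big)+O(\varepsilon^2)<0 .$$
∎

**Proof of Theorem 5.6.** Choose $\sigma_0\le1$ so that $\sigma_0|\xi|$ and $\sigma_0|\xi^\circ|$ are at most $1/4$. Write $y=x-\mu\ge0$.

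*Compatible targets satisfy $y\le Cw_J$.* Let $\mathbf G'$ be a witness for $x$. Integrate the inequality
$$|\theta-x|\ge\sigma_jP_{y/\sigma_j}\Big(\frac{\theta-\mu}{\sigma_j}\Big)$$
against $G'_j$. It is an equality on the support of $G_j$. Lemma B.1 with $z=\mu$ therefore gives
$$a(G'_j,x)\ge a(G_j,x)-C\sigma_j^{1-2q}h(G_j,G'_j).$$
By convexity, $a(G_j,x)\ge\sigma_j\mathbb E|\xi|+(2\mathbb P(\xi<0)-1)y$. Sum with weights $n_j$, and use (1), (3) and Cauchy–Schwarz. This gives
$$y\le C\big(s_J+\rho_J\sigma_J^{1-2q}\big).$$
Since $\sum_{j\le J}n_j\sigma_j\le CN_J\sigma_J$, inequality (4) also gives $y\le C(s_J+\sigma_J+\rho_J)$. Together, these bounds give $y\le Cw_J$.

*Targets with $y\le cw_J$ are compatible.* It suffices to give a witness in each of three cases.

- If $y\le s_J$, take $\mathbf G'=\mathbf G$. The constraints hold because $s_i\ge s_J$ for $i\le J$.
- If $y\le\rho_J$, take the image of each $G_j$ under $\theta\mapsto\min\{1,\theta+y\}$. Then $a(G_j',x)\le a(G_j,\mu)$ and $D_J^2\le N_Jy^2/8\le\ell$.
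- If $y\le c\min\{\sigma_J,\rho_J\sigma_J^{1-2q}\}$, use the following mixture.

Put $g=\mathbb E|\xi|-\mathbb E|\xi^\circ|$ and $\alpha_j=y/(g\sigma_j)$, which is at most $1$ for small $c$. Set
$$G'_j=(1-\alpha_j)G_j+\alpha_j\operatorname{Law}(\mu+\sigma_j\xi^\circ).$$
Then $a(G'_j,x)\le a(G'_j,\mu)+y=\sigma_j\mathbb E|\xi|$, so the certificate constraints hold. The moments about $\mu$ agree through order $2q-1$. For larger $p$, we have $|M_p|\le2\alpha_j(C\sigma_j)^p$. Lemma B.1 gives
$$D_J^2(\mathbf G,\mathbf G')\le Cy^2\sum_{j\le J}n_j\sigma_j^{4q-2}.$$
If $(4q-2)r<1$, the sum is at most $CN_J\sigma_J^{4q-2}$, and $y\le c\rho_J\sigma_J^{1-2q}$ gives $D_J^2\le\ell$. Otherwise $r>0$ and the sum is at most $n_1J$. In that case $J\sigma_J^2$ is bounded, and $y\le c\sigma_J$ gives $D_J^2\le1\le\ell$. ∎

**Proof of Corollary 5.7.** For fixed $\sigma$ and zero slack,
$$w_J\asymp\min\Big\{N_J^{-r}+\sqrt{\ell/N_J},\ \sqrt\ell\,N_J^{-1/2+(2q-1)r}\Big\}.$$
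Up to constants, the first entry is redundant when $r=0$, and the second is redundant when $(4q-2)r\ge1$. Theorem 5.6 gives $d_J=\Delta$ for $N_J\le cN^\star$ and $d_J=\infty$ for $N_J\ge CN^\star$. Substitute into (2). ∎

**Proof of Proposition 5.8.** Put $\ell=c_0\log T$. If $r>0$, let $J$ be the last epoch with $\sigma_J\mathbb E\xi_+\ge2\Delta$, so that $N_J\asymp\Delta^{-1/r}$. If $r=0$, this inequality holds in every epoch, and we take any $J$ with $N_J\ge\kappa\ell/\Delta^2$.

Define an alternative with target $x=\mu+2\Delta$. Keep the proxy trajectory through epoch $J$, and set it equal to $x$ afterwards. For $n$ in an epoch $i\le J$,
$$\sum_{\tau\le n}(x-\nu(\tau))\le2\Delta N_i+\sum_{j\le i}n_j\sigma_j\mathbb E\xi_-\le U(N_i)=U(n).$$
Also $\sum_{\tau\le n}(\nu(\tau)-x)\le U(n)$, because $x>\mu$. The alternative therefore satisfies the signed certificate.

Let $b=\min\{\lambda_LN_J,\lambda_H\ell/\Delta^2\}$ and $E=\{X_k\le b\}$. Among the data that determine $E$, only the arm's first $\lfloor\ell/\Delta^2\rfloor$ high-fidelity rewards can change law. The divergence between the true law $P$ and the alternative law $P'$ is thus at most $2\ell$.

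If $P(E)\ge1/2$, data processing gives $P'(E)\ge T^{-4c_0}/4$. Under the alternative, every other arm has gap at least $\Delta\ge T^{-1/8}$. As in Step 4 of Appendix B.3, this gives $P'(E)\le2T^{-1/8}$. Since $c_0\le1/64$, the two bounds conflict for large $T$. Hence $P(E)<1/2$ and $\mathbb EX_k\ge b/2$. ∎
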